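\documentclass[10pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp dimension-free step sizes for a dual algorithm\\ for augmented convex models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Cheng and Yin proved that the dual gradient algorithm for an augmented norm model converges for step sizes below $2/\|A\|^2$. For a normalized $m\times n$ Gaussian matrix this bound is about $2/(1+\sqrt{n/m})^2$, which is small when $m\ll n$. We show, for every norm and every finite gauge, that $n$ can be replaced by the statistical dimension $\delta$ of the signal once $m\ge5\delta$. The primal and dual sequences still converge, and the new bound is asymptotically the best possible over all norms. A step size independent of $n$ exists for all norms when $m/\delta>4$, and the constant $4$ cannot be lowered. The convergence results follow from a deterministic theorem that contains the earlier one.
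\end{abstract}

\section{Introduction}
Adding a quadratic term to a norm makes the dual of a linearly constrained recovery problem differentiable. The gradient method for this dual covers the linearized Bregman algorithm \cite{yogd,yin} and the singular value thresholding algorithm \cite{ccs}. Zhang, Cheng and Yin \cite[Theorem 1]{zcy} proved for an arbitrary norm that its primal and dual sequences converge from the zero starting point if the step size satisfies $h<2/\|A\|^2$. Related work gives linear rates for particular norms \cite{ly,zy,sch}, acceleration \cite{hmg}, adaptive step sizes \cite{lsw,ddz} and more general data terms \cite{zzy}. To our knowledge, all guarantees for a constant step size and a general norm keep the scale $1/\|A\|^2$. If $A$ has independent $N(0,1/m)$ entries and $m\ll n$, this scale is $m/n$, and it forces at least of order $n/m$ iterations (Remark \ref{rem:slow}).

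There are earlier signs that the scale is pessimistic. Cai, Cand\`es and Shen \cite[Section 5.1.2]{ccs} noted that only the action of $A$ on the errors $x^k-\hat x$ should matter, and based a heuristic for matrix completion on this idea. For the $\ell_1$ norm, Osher et al.\ \cite{orxyy} use a step size determined by the columns in the true support, under an irrepresentable condition that confines the iterates to that support. Oymak, Recht and Soltanolkotabi \cite{ors} obtain dimension-free steps for general regularizers in a different method, projected gradient descent. There the value of the regularizer at the signal is known, and the projection keeps every error in the descent cone. The dual algorithm has no such mechanism.

This paper analyzes the unmodified dual algorithm for an arbitrary norm. Theorem \ref{thm:det} replaces $\|A\|^2$ by a constant that can always be taken no larger. For Gaussian $A$ and large $m$, Theorems \ref{thm:main} and \ref{thm:sharp} give the following picture, in which $\delta$ is the statistical dimension.
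\begin{itemize}
\item If $m/\delta\ge5$, both sequences converge for $h<2/(1+\sqrt{\delta/m})^2$. For every larger $h$ there is a norm for which they diverge.
\item If $m/\delta>4$, both sequences converge for all $h$ below an explicit positive function of $m/\delta$.
\item If only $m/\delta\ge c$ is known, with $1<c<4$, then for every $h>0$ there is a norm for which they diverge, although the model recovers the signal.
\end{itemize}
For the $\ell_1$ and nuclear norms we also obtain a dimension-free linear rate on the whole new range. We do not determine the best step size when $m/\delta$ lies between $4$ and about $4.94$.

\section{Augmented convex models and statistical dimension}
We write $|\cdot|$ for the Euclidean norm and $\|A\|$ for the spectral norm of $A\in\RR^{m\times n}$. Given a norm $\|\cdot\|$ on $\RR^n$ and $\tau>0$, the augmented model is
\begin{equation}\label{Aug}
\min~P(x)\triangleq\tau\|x\|+\tfrac12|x|^2\quad\text{subject to}\quad Ax=b.
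\end{equation}
The model in \cite{zcy} has a further scale parameter $\mu$, which we set equal to $\tau$. For general $\mu$, multiply the dual variables and all step sizes below by $\mu/\tau$.

Fix $\hat x\ne0$ and let $b=A\hat x$. Put
\[
F=\partial P(\hat x)=\hat x+\tau\,\partial\|\hat x\|,\qquad \sigma(d)=\max_{v\in F}\langle v,d\rangle=P'(\hat x;d).
\]
The set $F$ is compact and convex. It does not contain $0$, since $\langle v,\hat x\rangle=|\hat x|^2+\tau\|\hat x\|$ for $v\in F$. Let $v_0$ be its shortest element, and set
\[
\rho=|v_0|,\qquad \sigma_0(d)=\sigma(d)-\langle v_0,d\rangle\ge0 .
\]
Then $\langle v-v_0,v_0\rangle\ge0$ for $v\in F$, and $\sigma_0$ is the support function of $F-v_0$. The \emph{statistical dimension} of the descent cone $\{d:\sigma(d)\le0\}$ is
\[
\delta=\EE\dist^2(g,\cone F),\qquad g\sim N(0,I_n),\quad \cone F=\textstyle\bigcup_{t\ge0}tF .
\]
For Gaussian $A$, the phase transition for recovery of $\hat x$ by \eqref{Aug} is located at $m\approx\delta$ \cite{crpw,almt}.

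For linear rates, and nowhere else, we use the condition that for some $\Gamma\ge1$
\begin{equation}\label{Gam}
P(\hat x+z)\le P(\hat x)+\sigma(z)+\tfrac\Gamma2|z|^2\quad\text{for all }z.
\end{equation}
The two examples below use the choice of $\tau$ from \cite{ly} and the standard estimates of $\delta$ from \cite{crpw}.

\medskip
\textit{Example 1} (Augmented $\ell_1$ model) Let $\hat x$ have $s$ nonzero entries and $\tau\ge10\|\hat x\|_\infty$. Then $\EE\dist^2(g,tF/\tau)\le s(1+1.21t^2)+ne^{-t^2/2}$, so $\delta\le2.42\,s\log(n/s)+2s$. The inequality $2(|z_i|-|\hat x_i|)_+\le z_i^2/(2|\hat x_i|)$ on the support gives \eqref{Gam} with $\Gamma=1+\tau/\min_{\hat x_i\ne0}|\hat x_i|$.

\medskip
\textit{Example 2} (Augmented nuclear-norm model) Let $\hat X=U\Sigma V^T$ be $N_1\times N_2$ with nonzero singular values $s_1\ge\dots\ge s_r$, and let $\tau\ge10s_1$. Then $\delta\le3.42\,r(N_1+N_2)$. Condition \eqref{Gam} holds with $\Gamma=1+2\tau/s_r$. Indeed, write $Z=UZ_1^T+Z_2V^T+Z_3$ with $U^TZ_2=0$, $U^TZ_3=0$ and $Z_3V=0$. Then
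\[
\hat X+Z=(U\Sigma^{1/2}+Z_2\Sigma^{-1/2})(V\Sigma^{1/2}+Z_1\Sigma^{-1/2})^T-(Z_2\Sigma^{-1/2})(Z_1\Sigma^{-1/2})^T+Z_3 ,
\]
and $\|BC^T\|_*\le\frac12(|B|^2+|C|^2)$ yields $\|\hat X+Z\|_*\le\|\hat X\|_*+\langle UV^T,Z\rangle+\|Z_3\|_*+|Z|^2/s_r$.

\medskip
Section \ref{sc:alg} recalls the algorithm and prepares the estimates used in Section \ref{sc:cvg} to prove convergence. Section \ref{sc:sharp} constructs the divergent examples, and Section \ref{sc:gauge} treats gauges.

\section{The dual gradient algorithm}\label{sc:alg}
The algorithm of \cite{zcy} starts from $y^0=0$ and iterates
\begin{equation}\label{alg}
\left\{\begin{array}{l}
x^{k+1}=\prox_{\tau\|\cdot\|}(A^Ty^k),\\[2pt]
y^{k+1}=y^k+h(b-Ax^{k+1}).
\end{array}\right.
\end{equation}
We first sharpen the usual one-step estimate. Then we construct a dual solution for which the gain is large.

\subsection{Proximal operators}
Recall that $x=\prox_{\tau\|\cdot\|}(v)$ if and only if $v\in\partial P(x)$, and that the proximal operator is firmly nonexpansive.

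\begin{lemma}\label{lem:prox}
Let $v\in\RR^n$ and $d=\prox_{\tau\|\cdot\|}(v)-\hat x$. Then $\langle v,d\rangle-\sigma(d)\ge|d|^2$. Under \eqref{Gam}, also $\langle v,d\rangle-\sigma(d)\ge\dist^2(v,F)/(2\Gamma)$.
\end{lemma}
\begin{proof}
The proximal operator maps every $v'\in F$ to $\hat x$, so $\langle v-v',d\rangle\ge|d|^2$. Minimizing over $v'$ proves the first claim. Since $v\in\partial P(\hat x+d)$, for every $z$ we have
\[
P(\hat x+z)\ge P(\hat x+d)+\langle v,z-d\rangle\ge P(\hat x)+\sigma(d)+\langle v,z-d\rangle .
\]
By \eqref{Gam}, $\langle v,d\rangle-\sigma(d)\ge\langle v,z\rangle-\sigma(z)-\frac\Gamma2|z|^2$. Take $z=(v-\Pi_Fv)/\Gamma$, where $\Pi_F$ is the projection onto $F$.
\end{proof}

\subsection{Lagrange dual analysis}
Let $\cY=\{y:A^Ty\in F\}$, a closed convex set. The point $\hat x$ solves \eqref{Aug} if and only if $\cY\ne\emptyset$, and then $\cY$ is the dual solution set \cite[Lemma 4]{zcy}. For $\hat y\in\cY$ define the slack
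\[
\beta_{\hat y}(d)=\sigma(d)-\langle\hat y,Ad\rangle\ge0 .
\]
In place of $|Ad|\le\|A\|\,|d|$ we use an inequality that lets $A$ be large in directions with large slack:
\begin{equation}\label{C}
|Ad|\le a|d|+\frac\lambda R\,\beta_{\hat y}(d)\quad\text{for all }d\in\RR^n .
\end{equation}
Here $a,R>0$ and $0\le\lambda<1$. Define
\[
L(a,\lambda)=a^2\quad\text{if }\lambda\le\tfrac12,\qquad L(a,\lambda)=\frac{a^2}{4\lambda(1-\lambda)}\quad\text{if }\lambda\ge\tfrac12 .
\]

\begin{lemma}\label{lem:step}
Let $\hat y\in\cY$ satisfy \eqref{C}, let $L\ge L(a,\lambda)$, and suppose that $|y^k-\hat y|\le R$. Put $d=x^{k+1}-\hat x$ and $p=\langle y^k-\hat y,Ad\rangle$. Then
\begin{equation}\label{step}
|d|^2\le p,\qquad|Ad|^2\le Lp,\qquad|y^{k+1}-\hat y|^2\le|y^k-\hat y|^2-h(2-hL)\,p .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $d\ne0$. We may also assume $\lambda\ge\frac12$, since raising $\lambda$ preserves \eqref{C}. Let $q=|Ad|$. Lemma \ref{lem:prox} and the Cauchy--Schwarz inequality give
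\[
0<|d|^2+\beta_{\hat y}(d)\le p\le Rq .
\]
Inserting $\beta_{\hat y}(d)\le p-|d|^2$ and $1/R\le q/p$ into \eqref{C}, we obtain
\[
(1-\lambda)q\le a|d|-\frac{\lambda q}{p}|d|^2\le\frac{a^2p}{4\lambda q}.
\]
Hence $q^2\le Lp$. Finally, $y^{k+1}=y^k-hAd$ gives $|y^{k+1}-\hat y|^2=|y^k-\hat y|^2-2hp+h^2q^2$.
\end{proof}

The following property of $A$ produces a dual solution that satisfies \eqref{C}.

\begin{definition}[Admissible matrix]
Let $0<\eps\le\omega<\frac12$. We call $A$ \emph{$(\omega,\eps)$-admissible} for $\hat x$ if there are $\kappa>0$ and $\omega_0\ge0$ with $\kappa^2+\omega_0^2\le\omega^2$ such that, for all $d$,
\begin{equation}\label{adm}
(1-\omega+\eps)|d|-\frac\kappa\rho\,\sigma(d)\ \le\ |Ad|\ \le\ (1+\omega_0)|d|+\frac\kappa\rho\,\sigma_0(d).
\end{equation}
\end{definition}
The associated bound on the step size is
\begin{equation}\label{H}
H(\omega)=\frac{2}{(1+\omega)^2}\quad\text{if }\omega\le0.45,\qquad
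H(\omega)=\frac{8\omega(1-2\omega)}{(1-\omega^2)^2}\quad\text{if }0.45<\omega<0.5 .
\end{equation}

\begin{lemma}\label{lem:cert}
Let $A$ be $(\omega,\eps)$-admissible. Then there is $\hat y\in\cY$ satisfying \eqref{C} with
\[
R\le2\rho,\qquad|\hat y|\le(1-\eps)R,\qquad L(a,\lambda)\le2/H(\omega).
\]
Moreover, $\dist(y,\cY)\le4\dist(A^Ty,F)$ whenever $|y|\le2|\hat y|$.
\end{lemma}
\begin{proof}
Put $c=1-\omega+\eps\in(\frac12,1]$. The left inequality in \eqref{adm} compares the support functions of two compact convex sets. It says that
\begin{equation}\label{incl}
\{z:|z|\le c\}\subset\Big\{\frac\kappa\rho v-A^Tu:\ v\in F,\ |u|\le1\Big\}.
\end{equation}
Taking $z=-cv_0/\rho$, we find $v_1\in F$ and $|u|\le1$ with $\rho A^Tu=\kappa v_1+cv_0$. Let $\hat y=\rho u/(\kappa+c)$. Then
\[
A^T\hat y=\frac{\kappa v_1+cv_0}{\kappa+c}\in F,\qquad\beta_{\hat y}(d)\ge\frac{c}{\kappa+c}\,\sigma_0(d).
\]
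The right inequality in \eqref{adm} therefore gives \eqref{C} with
\[
a=1+\omega_0,\qquad\lambda=\frac{\kappa}{1-\omega},\qquad R=\frac{c\rho}{(1-\omega)(\kappa+c)}\le2\rho .
\]
Also $|\hat y|/R\le(1-\omega)/c\le1-\eps$.

Next we bound $L(a,\lambda)$. We have $a\le1+\omega$ and $\lambda\le\omega/(1-\omega)<1$, and $L$ is nondecreasing in both arguments. For $\omega>0.45$ this gives $L(a,\lambda)\le L(1+\omega,\frac{\omega}{1-\omega})=2/H(\omega)$. For $\omega\le0.45$ we must show $L(a,\lambda)\le(1+\omega)^2$, which is clear if $\lambda\le\frac12$. Otherwise $\lambda\in[\frac12,\frac9{11}]$. On this interval $2\sqrt{\lambda(1-\lambda)}\ge1.36-0.72\lambda$, by concavity and a check at the two endpoints. Further, $0.72\frac{1+\omega}{1-\omega}\le1.9$, and the Cauchy--Schwarz inequality gives $\omega_0+1.9\kappa\le2.15\,\omega\le0.36+1.36\,\omega$. Thus
\[
2(1+\omega)\sqrt{\lambda(1-\lambda)}\ge1.36(1+\omega)-1.9\kappa\ge1+\omega_0=a,
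\]
which is the required bound.

For the last claim we follow Robinson's argument for error bounds \cite{rob}. Let $z=A^Ty-\Pi_F(A^Ty)$ and $t=|z|/c$. By \eqref{incl}, $z=t(\frac\kappa\rho v-A^Tu')$ for some $v\in F$ and $|u'|\le1$. Then $y'=(y+tu')/(1+t\kappa/\rho)$ lies in $\cY$, because $A^Ty'$ is a convex combination of $\Pi_F(A^Ty)$ and $v$. Since $\kappa|y|/\rho\le2\kappa/(\kappa+c)\le1$, we get $|y'-y|\le t|u'-\kappa y/\rho|\le2t\le4|z|$.
\end{proof}

\subsection{Gaussian matrices}
From now on, a \emph{Gaussian matrix} has $m$ rows and independent $N(0,1/m)$ entries. The norm, $\tau$ and $\hat x$ do not depend on it. Let $\xi\sim N(0,I_n/m)$ and $\xi'\sim N(0,I_m/m)$, so that $1-1/m\le\EE|\xi'|\le1$.

We use two classical facts. First, a $1$-Lipschitz function of independent $N(0,1/m)$ variables exceeds its mean by more than $\eps$ with probability at most $e^{-m\eps^2/2}$ \cite[Section 1.1]{lt}. Second, for Gaussian $A$ and every continuous function $\psi$ on the unit sphere,
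\begin{align*}
\EE\max_{|d|=1}\big(|Ad|-\psi(d)\big)&\le\EE|\xi'|+\EE\max_{|d|=1}\big(\langle\xi,d\rangle-\psi(d)\big),\\
\EE\min_{|d|=1}\big(|Ad|+\psi(d)\big)&\ge\EE|\xi'|-\EE\max_{|d|=1}\big(\langle\xi,d\rangle-\psi(d)\big).
\end{align*}
These are the comparison theorems of Slepian and Gordon \cite{gor}, \cite[Section 3.3]{lt} for the processes $\langle u,Ad\rangle+\xi_0$ and $\langle u,\xi'\rangle+\langle\xi,d\rangle$, with thresholds shifted by $\psi$. Here $|u|=|d|=1$, and $\xi_0$ is an independent $N(0,1/m)$ variable.

For a closed convex set $S$ put $\phi(S)=\EE\dist(\xi,S)$. If $S$ is compact with support function $\sigma_S$, then $\langle\xi,d\rangle-\sigma_S(d)\le\dist(\xi,S)$ for $|d|=1$. Hence each of the statements
\begin{align}
|Ad|&\le(1+\phi(S)+\eps)|d|+\sigma_S(d)\quad\text{for all }d,\label{G1}\\
|Ad|&\ge(1-\tfrac1m-\phi(S)-\eps)|d|-\sigma_S(d)\quad\text{for all }d\label{G2}
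\end{align}
fails with probability at most $e^{-m\eps^2/2}$.

To apply them we replace $\cone F$ by a single multiple of $F$. This is a familiar step \cite{almt,fm}. We use a grid argument, which needs no assumption on the norm.

\begin{lemma}\label{lem:gauss}
Let $\eps>0$ and $\sqrt{\delta/m}+6\eps\le\omega<\frac12$. A Gaussian matrix is $(\omega,\eps)$-admissible with probability at least $1-\frac4\eps e^{-m\eps^2/2}$.
\end{lemma}
\begin{proof}
We may assume $\frac4\eps e^{-m\eps^2/2}<1$, which implies $1/m\le\eps$. Neither \eqref{adm} nor $\delta$ changes when $F$ is rescaled, so let $\rho=1$. Put $F_0=F-v_0$ and $w=\omega-6\eps$. Then $\phi(\cone F)\le\sqrt{\delta/m}\le w$.

Consider the functions
\[
\langle\xi,v_0\rangle,\quad\dist(\xi,\cone F),\quad\dist(\xi,\kappa F),\quad\dist(\xi,\kappa F_0),\qquad\kappa\in\{\eps,2\eps,\dots\}\cap(0,\tfrac12].
\]
They are $1$-Lipschitz in $\xi$, and there are at most $2/\eps$ of them. By a union bound, there is a vector $\xi$ at which each is within $\eps$ of its mean. Fix this vector.

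Choose $t\ge0$ with $\dist(\xi,tF)\le w+\eps$. For $v\in F$ we have $|\xi-tv|\ge\langle tv-\xi,v_0\rangle\ge t-\eps$, so $t\le w+2\eps$. Let $\kappa$ be the multiple of $\eps$ in $(t,t+\eps]$; then $\kappa\le w+3\eps<\frac12$. Convexity gives $\kappa F\supset tF+(\kappa-t)v_0$, and hence
\[
\dist(\xi,\kappa F)\le w+2\eps,\qquad\phi(\kappa F)\le w+3\eps .
\]
For $v\in F$, the inequality $\langle v-v_0,v_0\rangle\ge0$ implies $|\xi-\kappa v|^2\ge|\xi-\kappa(v-v_0)|^2+\kappa^2-2\kappa\eps$. Therefore
\[
\dist^2(\xi,\kappa F_0)+\kappa^2\le(w+2\eps)^2+2\eps(w+3\eps)\le(w+4\eps)^2 .
\]
Set $\omega_0=\phi(\kappa F_0)+\eps\le\dist(\xi,\kappa F_0)+2\eps$. By the triangle inequality, $(\omega_0^2+\kappa^2)^{1/2}\le w+6\eps=\omega$. The numbers $\kappa$ and $\omega_0$ do not depend on $A$. Now \eqref{G1} with $S=\kappa F_0$ and \eqref{G2} with $S=\kappa F$ give \eqref{adm}, with probability at least $1-2e^{-m\eps^2/2}$.
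\end{proof}

\begin{remark}\label{rem:rip}
Admissibility also follows from a restricted isometry on the descent cone. Let $Q(d)=|Ad|^2-|d|^2$, and suppose that $|Q(d)|\le\gamma|d|^2$ whenever $\sigma(d)\le0$, where $0<\gamma<1/900$. The unit vector $d_0=-v_0/\rho$ has $\sigma(d_0)=-\rho$. Given any $d$, put $t=|d|+\sigma_0(d)/\rho$, so that $t\ge|d|$ and $t\ge\sigma(d)/\rho$. Then $d+td_0$ and $d+2td_0$ lie in the descent cone, and
\[
|Q(d)|=|2Q(d+td_0)-Q(d+2td_0)+2t^2Q(d_0)|\le19\gamma t^2 .
\]
Thus $|Ad|$ differs from $|d|$ by at most $5\sqrt\gamma\,t$. This gives \eqref{adm} with $\kappa=\omega_0=\eps=5\sqrt\gamma$ and $\omega=15\sqrt\gamma$.
\end{remark}

\section{Convergence analysis}\label{sc:cvg}
We begin with the deterministic result. Inequality \eqref{C} always holds with $a=\|A\|$ and $\lambda=0$, and that choice gives \cite[Theorem 1]{zcy}.

\begin{theorem}\label{thm:det}
Let $\hat x$ solve \eqref{Aug}, and let $\hat y\in\cY$ satisfy \eqref{C} with $R\ge|\hat y|$. Let $L\ge L(a,\lambda)$ and $h\in(0,2/L)$. Then the iterates \eqref{alg} satisfy $x^k\to\hat x$ and $y^k\to\bar y$ for some $\bar y\in\cY$. Moreover, $|y^k-\hat y|\le|\hat y|$ for all $k$, and
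\[
\sum_{k\ge1}|x^k-\hat x|^2\le\frac{|\hat y|^2}{h(2-hL)} .
\]
\end{theorem}
\begin{proof}
Write $d^k=x^{k+1}-\hat x$ and $p_k=\langle y^k-\hat y,Ad^k\rangle$. Since $|y^0-\hat y|\le R$, induction with Lemma \ref{lem:step} shows that $|y^k-\hat y|$ is nonincreasing and that \eqref{step} holds for every $k$. Summing gives $h(2-hL)\sum_kp_k\le|\hat y|^2$. This proves the displayed bound and $x^k\to\hat x$, and it shows that $\sum_k|Ad^k|^2<\infty$.

Let $\bar y$ be a cluster point of the bounded sequence $\{y^k\}$. By continuity, $\prox_{\tau\|\cdot\|}(A^T\bar y)=\hat x$, so $\bar y\in\cY$. The distance to $\bar y$ need not be monotone. However, $\langle y^k-\bar y,Ad^k\rangle\ge0$ by Lemma \ref{lem:prox}, and so
\[
|y^l-\bar y|^2\le|y^k-\bar y|^2+h^2\sum_{j\ge k}|Ad^j|^2\qquad\text{for all }l\ge k .
\]
The right-hand side tends to zero along a subsequence of $k$. Hence $y^l\to\bar y$.
\end{proof}

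Our main theorem holds for every $n$, every norm and every $\tau>0$.

\begin{theorem}\label{thm:main}
Let $A$ be Gaussian, $b=A\hat x$, $\eps>0$ and $\sqrt{\delta/m}+6\eps\le\omega<\frac12$. Put $L=2/H(\omega)$, with $H$ as in \eqref{H}. With probability at least $1-\frac4\eps e^{-m\eps^2/2}$, the point $\hat x$ solves \eqref{Aug} and the following hold for all $h\in(0,H(\omega))$.
\begin{enumerate}
\item The iterates \eqref{alg} satisfy $x^k\to\hat x$, $y^k\to\bar y\in\cY$, and $\sum_{k\ge1}|x^k-\hat x|^2\le4\rho^2/(h(2-hL))$.
\item If \eqref{Gam} holds, then for all $k\ge0$
\[
|x^{k+1}-\hat x|^2\le4L\rho^2(1-\chi)^k,\qquad\chi=\frac{\eps^2h(2-hL)}{32\,\Gamma}.
\]
\end{enumerate}
The same conclusions hold for every $(\omega,\eps)$-admissible matrix.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:gauss} it suffices to treat an admissible matrix. Take $\hat y,a,\lambda,R$ from Lemma \ref{lem:cert}. Since $\cY\ne\emptyset$, the point $\hat x$ solves \eqref{Aug}, and part 1 follows from Theorem \ref{thm:det}.

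For part 2 we apply Lemma \ref{lem:step} on shrinking balls with moving centers. For $s\in[0,R]$ let
\[
\cY_s=(1-s/R)\,\cY+(s/R)\,\hat y .
\]
These closed subsets of $\cY$ decrease as $s$ increases. If $s>0$ and $y'\in\cY_s$, then $\beta_{y'}\ge(s/R)\beta_{\hat y}$. So \eqref{C} holds with $(y',s)$ in place of $(\hat y,R)$.

Call $s\in[0,R]$ \emph{valid at time $k$} if $\dist(y^k,\cY_s)\le s$. If $y^k\in\cY$, the dual sequence is constant from then on and $x^j=\hat x$ for $j>k$. We show that until this happens there is a valid $s\le R(1-\chi)^{k/2}$. At time $0$ we take $s=R$.

Let $s$ be valid at time $k$, and let $\Delta=\dist(y^k,\cY)>0$. Then $s\ge\Delta>0$. We may assume $s\le\Delta/\eps$. Indeed, suppose that $s'=\Delta/\eps<s$. The point $\tilde y=\Pi_{\cY}y^k$ satisfies $|\tilde y-\hat y|\le|y^k-\hat y|\le(1-\eps)R$, so
\[
\dist(y^k,\cY_{s'})\le\Delta+(s'/R)|\tilde y-\hat y|\le s',
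\]
and we can replace $s$ by $s'$.

Choose $y'\in\cY_s$ with $|y^k-y'|\le s$, and put $d=x^{k+1}-\hat x$ and $p=\langle y^k-y',Ad\rangle$. Since $|y^k|\le2|\hat y|$, Lemmas \ref{lem:prox} and \ref{lem:cert} give
\[
p\ge\langle A^Ty^k,d\rangle-\sigma(d)\ge\frac{\dist^2(A^Ty^k,F)}{2\Gamma}\ge\frac{\Delta^2}{32\Gamma}\ge\frac{\eps^2s^2}{32\Gamma}.
\]
By Lemma \ref{lem:step} for $(y',s)$, the number $s_+=|y^{k+1}-y'|$ satisfies $s_+^2\le(1-\chi)s^2$. It is valid at time $k+1$, because $y'\in\cY_s\subset\cY_{s_+}$. This completes the induction. The same lemma gives $p\le s|Ad|\le s\sqrt{Lp}$, and therefore $|d|^2\le p\le Ls^2\le4L\rho^2(1-\chi)^k$.
\end{proof}

\begin{remark}\label{rem:slow}
The longer steps reduce the actual number of iterations. If $h\le2/\|A\|^2$, the map $y^k\mapsto y^{k+1}$ is nonexpansive. Hence $|b-Ax^{k+1}|\le|b|$ and $|y^k|\le kh|b|$, so that
\[
|x^{k+1}|^2\le\langle A^Ty^k,x^{k+1}\rangle\le2kh|b|^2 .
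\]
To reach $|x^{k+1}-\hat x|\le|\hat x|/2$ one then needs $k\ge\|A\|^2|\hat x|^2/(16|b|^2)$. For Gaussian $A$ with $m\ll n$ this is about $n/(16m)$, whatever the norm. The bounds in Theorem \ref{thm:main} do not involve $n$.
\end{remark}

\section{Sharpness}\label{sc:sharp}
In this section $\tau=1$, which is no restriction because $\tau$ can be absorbed into the norm. We first show how to extend a model so that the iteration blows up once the dual sequence leaves a prescribed ball. Then we give a model whose dual sequence travels almost twice as far from the origin as the nearest dual solution. This factor $2$ is the source of the constant $4$.

\begin{lemma}\label{lem:wall}
Fix $m$, $h>0$, a norm $\|\cdot\|'$ on $\RR^{n_1}$ and a signal $\hat x_1\ne0$, with constant $\rho=\rho_1$. Let $\{z^k\}$ be the dual iterates of this model for a Gaussian matrix $A_1$. For $t>0$, consider on $\RR^{n_1+n_2}$ the norm and signal
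\[
\|(x_1,x_2)\|=\|x_1\|'+t\sqrt{n_2/m}\,|x_2|,\qquad\hat x=(\hat x_1,0),
\]
with the Gaussian matrix $A=(A_1,A_2)$. Then $\delta\le n_1+m\rho_1^2/t^2$. For all but countably many $t$,
\[
\liminf_{n_2\to\infty}\PP\big(|x^k|\to\infty\text{ and }|y^k|\to\infty\big)\ge\PP\big(\sup\nolimits_k|z^k|>t\big).
\]
\end{lemma}
\begin{proof}
The set $F$ is the product of the corresponding set $F_1$ for $\hat x_1$ and the ball of radius $t\sqrt{n_2/m}$. Let $v_1$ be the shortest element of $F_1$. For $g=(g_1,g_2)$ and $\theta=|g_2|\sqrt{m/n_2}/t$ we have $(\theta v_1,g_2)\in\theta F$. Hence $\delta\le\EE|g_1-\theta v_1|^2=n_1+m\rho_1^2/t^2$.

Exclude the countably many $t$ for which $\PP(|z^k|=t)>0$ for some $k$. Take the columns of $A_2$ from one infinite sequence. Then $W=\frac m{n_2}A_2A_2^T\to I_m$ almost surely as $n_2\to\infty$. With $|y|_W=\langle y,Wy\rangle^{1/2}$, one step of \eqref{alg} maps $y$ to
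\[
y^+=\Big[y+h\big(b-A_1\prox_{\|\cdot\|'}(A_1^Ty)\big)\Big]-h\,\frac{n_2}m\Big(1-\frac t{|y|_W}\Big)_+Wy,
\]
where the last term is zero if $|y|_W\le t$. Suppose that $\sup_k|z^k|>t$, and let $k$ be the first index with $|z^k|>t$. Almost surely $|z^j|<t$ for $j<k$, so $y^k=z^k$ for all large $n_2$. On the set $\{|y|\ge|z^k|\}$ the bracket has length at most $C|y|$. For large $n_2$, the last term has length at least $c\,n_2|y|$ on that set. Here $C,c>0$ do not depend on $n_2$ or $y$. Thus $|y^+|\ge2|y|$ on this set for all large $n_2$. Then $|y^j|\to\infty$, and $|x^{j+1}|\ge\sqrt{n_2/m}\,(|y^j|_W-t)\to\infty$. Fatou's lemma finishes the proof.
\end{proof}

\begin{lemma}\label{lem:arc}
Let $0<h\le2$ and $\vartheta<2$. There are a norm on $\RR^3$ and a signal $\hat x\ne0$ such that iteration \eqref{alg} with $A=I_3$ satisfies $|y^k|>\vartheta\rho$ for some $k$.
\end{lemma}
\begin{proof}
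We build a thin dual unit ball on whose surface the iterates follow almost a half circle. Fix $\alpha\in(0,0.1)$ and put $K=1/(\alpha\sin\alpha)$. For $\theta\in[\alpha,\pi-\alpha]$ let $f(\theta)=\alpha-\frac{\alpha}{8K}e^{-K\theta}$, so that $\frac78\alpha\le f<\alpha$ and $0<f'\le\frac18\alpha$. Define
\[
w(\theta)=(1-\cos\theta,\ \sin\theta,\ f(\theta)),\qquad w_*=(1+\alpha,0,\alpha),\qquad
\nu(\theta)=(-f'(\theta)\sin\theta,\ -f'(\theta)\cos\theta,\ 1).
\]
Let $B$ be the convex hull of all the points $\pm w(\theta)$, the points $\pm w_*$, and the ball of radius $\alpha/4$ about $0$. Its support function is a norm, and $\prox_{\|\cdot\|}(y)=y-\Pi_By$ by the Moreau decomposition.

We claim that $\nu(\theta)$ is an outer normal of $B$ at $w(\theta)$. First, for $\theta+u\in[\alpha,\pi-\alpha]$,
\[
\langle\nu(\theta),w(\theta+u)-w(\theta)\rangle=f'(\theta)\Big(\frac{1-e^{-Ku}}K-\sin u\Big)\le0 .
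\]
For $u\le0$ this holds because $(1-e^{-Ku})/K\le u\le\sin u$. For $0\le u\le1$ it follows by integrating $e^{-Ku}\le\cos u$. For $1\le u\le\pi-2\alpha$ it follows from $\sin u\ge1/K$. Second,
\[
\langle\nu(\theta),w_*-w(\theta)\rangle=f'(\theta)(1/K-\alpha\sin\theta)\le0 .
\]
Every other generator $v$ of $B$ has $v_3\le\alpha/4$ and $|(v_1,v_2)|\le2$. For these, $\langle\nu(\theta),v-w(\theta)\rangle\le\frac14\alpha-\frac78\alpha+\frac48\alpha<0$. This proves the claim.

Let $\theta(t)$ solve $\dot\theta=f'(\theta)/(1+f'(\theta)^2)$ with $\theta(0)=\alpha$. It reaches $\pi-\alpha$ at a finite time $T$. The smooth curve $\gamma(t)=w(\theta(t))$ satisfies $e_3-\dot\gamma=\nu/(1+f'^2)$, so $e_3-\dot\gamma(t)$ is an outer normal of $B$ at $\gamma(t)$.

For a large integer $k$ put $\eta=T/(hk)$ and $\hat x=\eta e_3$. The curve $\tilde y(t)=\gamma(t)+\eta(e_3-\dot\gamma(t))$ has $\prox_{\|\cdot\|}(\tilde y(t))=\eta(e_3-\dot\gamma(t))$. Hence the iteration map $\Phi(y)=y+h(\hat x-\prox_{\|\cdot\|}(y))$ satisfies
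\[
\Phi(\tilde y(t))=\tilde y(t)+h\eta\dot\gamma(t)=\tilde y(t+h\eta)+O(\eta^2),\qquad0\le t\le T-h\eta,
\]
with a constant depending only on $\alpha$. Since $h\le2$, the map $\Phi$ is nonexpansive. Summing the errors of $k$ steps gives $|y^k-\tilde y(T)|\le|\tilde y(0)|+O(\eta)$, with $\alpha$ and $h$ fixed. Thus
\[
|y^k|\ge|w(\pi-\alpha)|-|w(\alpha)|-O(\eta)\ge2-3\alpha-O(\eta).
\]
The point $w_*$ maximizes the third coordinate over $B$. So $\hat x+w_*\in F$, and $\rho\le1+2\alpha+\eta$. Choose $\alpha$ small and then $k$ large.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $0<\omega<1$ and $h>0$. Suppose that $h>2/(1+\omega)^2$ or that $\omega>\frac12$. Then for every large $m$ there are $n\ge m$, a norm on $\RR^n$ and a signal with $\delta\le\omega^2m$ such that, for Gaussian $A$, iteration \eqref{alg} satisfies $|x^k|\to\infty$ and $|y^k|\to\infty$ with probability tending to $1$ as $m\to\infty$.
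\end{theorem}
\begin{proof}
\textbf{Case 1:} $h>2/(1+\omega)^2$. Choose $\omega'\in(0,\omega)$ with $h(1+\omega')^2>2$, and $t_0>0$ with $\omega'^2+4/t_0^2\le\omega^2$. In Lemma \ref{lem:wall} take $n_1=\lfloor\omega'^2m\rfloor$, a unit vector $\hat x_1$, and $\|\cdot\|'=\zeta|\cdot|$ with $0<\zeta\le1$. Then $\rho_1\le2$.

In the limit $\zeta=0$ the iteration is $z^{k+1}=z^k+h(b-A_1A_1^Tz^k)$. For a leading unit eigenvector $u$ of $A_1A_1^T$,
\[
\langle u,z^k\rangle=\frac{1-(1-h\|A_1\|^2)^k}{\|A_1\|^2}\,\langle u,b\rangle .
\]
By rotation invariance, $\langle u,b\rangle\ne0$ almost surely. Also $\|A_1\|\to1+\omega'$ in probability \cite{gem}. So this sequence is unbounded with probability tending to $1$. Each $z^k$ is continuous in $\zeta\ge0$. By Fatou's lemma we can therefore choose $\zeta=\zeta(m)>0$ with $\PP(\sup_k|z^k|>2t_0)\to1$. Apply Lemma \ref{lem:wall} with a non-exceptional $t\in[t_0,2t_0]$ and a sufficiently large $n_2=n_2(m)$.

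\textbf{Case 2:} $\omega>\frac12$. By Case 1 we may assume $h\le2$. Choose $\omega'\in(\frac12,\omega)$. Lemma \ref{lem:arc} gives a model on $\RR^3$ and an index $k$ such that the $k$th dual iterate for the identity matrix has length $\ell>\rho_1/\omega'$. Use this model in Lemma \ref{lem:wall}, with $n_1=3$. Its iterates for the matrix $A_1$ are $z^j=A_1u^j$, where $u^0=0$ and
\[
u^{j+1}=u^j+h\big(\hat x_1-\prox_{\|\cdot\|'}(A_1^TA_1u^j)\big).
\]
Since $A_1^TA_1\to I_3$ in probability, $|z^k|\to\ell$ in probability. Fix $t\in(\rho_1/\omega',\ell)$ that is non-exceptional for every $m$. Then $\delta\le3+\omega'^2m\le\omega^2m$ for large $m$, and Lemma \ref{lem:wall} with a sufficiently large $n_2=n_2(m)$ gives the conclusion.
\end{proof}

Since $\omega<1$, the signals in Theorem \ref{thm:sharp} solve \eqref{Aug} with probability tending to $1$ \cite{crpw}. The failure is caused by the step size alone.

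To summarize, call $h>0$ \emph{safe} for $\omega$ if the probability that $x^k\to\hat x$ and $\{y^k\}$ converges tends to $1$ as $m\to\infty$, uniformly over all $n$, $\tau$, norms and signals with $\delta\le\omega^2m$. Let $h^*(\omega)$ be the supremum of the safe step sizes, or $0$ if there are none. Theorem \ref{thm:sharp}, and Theorem \ref{thm:main} applied with $\omega+6\eps$ for small $\eps$, give the following.

\begin{corollary}
We have $h^*(\omega)=2/(1+\omega)^2$ for $0<\omega<0.45$. Moreover, $h^*(\omega)>0$ for $\omega<\frac12$, and $h^*(\omega)=0$ for $\omega>\frac12$.
\end{corollary}
The first range includes $m\ge5\delta$. The exact value of $h^*$ on $[0.45,0.5]$ remains open. The upper bounds are worst-case statements, and a particular norm may allow longer steps or fewer measurements.

\section{Extension to gauge}\label{sc:gauge}
Total variation and other analysis-type penalties are gauges but not norms. As in \cite[Section 5]{zcy}, let $J:\RR^n\to\RR$ be a gauge, that is, a nonnegative, convex and positively homogeneous function. Consider
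\begin{equation}\label{AugJ}
\min~P(x)\triangleq\tau J(x)+\tfrac12|x|^2\quad\text{subject to}\quad Ax=b,
\end{equation}
and iteration \eqref{alg} with $\prox_{\tau J}$ in place of $\prox_{\tau\|\cdot\|}$. Define $F$, $\sigma$, $\rho$, $\delta$ and $\cY$ from this $P$.

\begin{theorem}
Theorems \ref{thm:det} and \ref{thm:main} hold for model \eqref{AugJ}. In particular, let $A$ be Gaussian, $\eps>0$ and $\omega=\sqrt{\delta/m}+6\eps\le0.45$. With probability at least $1-\frac4\eps e^{-m\eps^2/2}$, we have $x^k\to\hat x$ and $y^k\to\bar y\in\cY$ for every $h\in(0,2/(1+\omega)^2)$.
\end{theorem}
\begin{proof}
Since $J$ is finite and convex, $F=\hat x+\tau\partial J(\hat x)$ is nonempty, compact and convex. It does not contain $0$, because $\langle v,\hat x\rangle=|\hat x|^2+\tau J(\hat x)>0$ for $v\in F$. The operator $\prox_{\tau J}=(\partial P)^{-1}$ is firmly nonexpansive. Lemmas \ref{lem:prox}--\ref{lem:gauss} and the two theorems use no other property of the norm.
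\end{proof}

\end{document}
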